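# Near-Optimal Transport between Probabilistic Circuits in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an approximation scheme for the true Wasserstein distance between compatible probabilistic circuits (PCs). Coupling circuits were recently introduced as a tractable way to bound this distance from above, but the bound carries no accuracy guarantee. For any two compatible PCs of size at most $S$ over $n$ variables, and any separable cost bounded by one per coordinate, we construct a circuit that has exactly the two prescribed marginals and whose cost is within $\varepsilon n$ of the optimum over all couplings. The algorithm solves one linear program of size $\exp(O(\varepsilon^{-2}\log^4 n\log^2 S))$. It needs no mixing, positivity or determinism assumption, so it covers arbitrary hidden Markov models and latent tree models on a common tree. Its analysis rests on an exact, dimension-free bound on the mixed marginals of an optimal plan. We also prove unconditionally that quasi-polynomial circuit size is necessary at a fixed additive accuracy, and that exponential size is necessary at a fixed relative accuracy.

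## 1 Introduction

The Wasserstein distance measures the least expected cost of moving one distribution onto another, and an optimal coupling says how to carry out the move [Villani, 2009]. In $n$ dimensions, finding this coupling is a linear program with exponentially many variables. Computing its value exactly is #P-hard even when one distribution is a product and the other has two atoms [Taşkesen et al., 2022].

Probabilistic circuits (PCs) represent high-dimensional distributions while keeping many queries tractable. Pairwise queries typically require the circuits to be *compatible*, meaning that they split their variables in the same way [Vergari et al., 2021]. For such pairs, total variation distance now has a randomized approximation scheme [Bhattacharyya et al., 2026]. Total variation, however, determines the Wasserstein distance on the Boolean cube only up to a factor of $n$.

Ciotinga and Choi [2025] initiated the study of optimal transport between PCs. They represent the coupling itself as a circuit and optimize its parameters node by node. This yields an efficiently computable upper bound, the Circuit Wasserstein distance $\mathsf{CW}_p$. They propose tightening the bound by using more expressive circuits whose marginals need only match globally. This raises a basic question: can a small circuit always express a nearly optimal transport plan, and can we find it?

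We answer both parts. (i) Every pair of compatible PCs has a coupling circuit of quasi-polynomial size whose cost per coordinate is within $\varepsilon$ of optimal, and a deterministic algorithm finds it in quasi-polynomial time (Section 3). To our knowledge, this is the first approximation scheme for the true Wasserstein distance between such circuits, or between hidden Markov models without a mixing assumption. (ii) Quasi-polynomial size cannot be improved to polynomial size, and additive error cannot be improved to relative error (Section 4). Complete proofs are in Appendix A.

## 2 Preliminaries

Variables take finitely many values unless stated otherwise. A measure $\alpha$ is a nonnegative function on a finite set, with mass $|\alpha|$. We write $\langle f,\alpha\rangle=\sum_x f(x)\alpha(x)$. Inequalities between measures are pointwise.

**Wasserstein Distance and Optimal Transport.** For measures of equal mass, let $\mathsf{OT}(\alpha,\beta)$ be the minimum of $\langle c,\gamma\rangle$ over all couplings $\gamma$ of $\alpha$ and $\beta$. By linear programming duality,

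$$\mathsf{OT}(\alpha,\beta)=\max\big\{\langle f,\alpha\rangle-\langle g,\beta\rangle:\ f(x)-g(y)\le c(x,y)\text{ for all }x,y\big\}.\tag{1}$$

A cost is *separable* if $c(x,y)=\sum_i c_i(x_i,y_i)$. The choice $c_i=|x_i-y_i|^p$ gives $\mathsf{OT}=\mathsf W_p^p$. If the variables lie in $[0,1]$, then $\mathsf W_p^p$ lies in $[0,n]$.

**Probabilistic Circuits.** A PC is a rooted acyclic graph of input distributions, mixtures (sum nodes) and products. All our PCs are *smooth* and *decomposable*: the children of a sum have equal scopes, and the children of a product have disjoint scopes. Size counts nodes, edges and entries of input tables.

A *vtree* is a full binary tree whose leaves are the variables. A PC is *structured* by it if every product splits its scope as some vtree vertex does. Two PCs $P(\mathbf X)$ and $Q(\mathbf Y)$ with univariate inputs are *compatible* if they are structured by the same vtree once $X_i$ is identified with $Y_i$. A common scope hierarchy of larger arity can be binarized with linear overhead. The vtree may have any depth.

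**Definition 1 (Global coupling circuit).** A *global coupling circuit* of $P$ and $Q$ is a PC over $(\mathbf X,\mathbf Y)$ whose marginals are exactly $P$ and $Q$. The scope of each input node is a single variable or a pair $\{X_i,Y_i\}$.

The cost of such a circuit can be evaluated in one pass. Its transport plan $C(\mathbf Y\mid\mathbf x)$ can be evaluated and sampled in time linear in its size.

## 3 Near-Optimal Transport between Probabilistic Circuits

Matching marginals at every node can lose a constant per coordinate. Let $X_1=0$, and let $X_2,\dots,X_n$ be copies of one fair bit. Represent this distribution once with the mixture above the product that splits off $X_1$, and once with the mixture below it, padding with single-child sums. The node-by-node constraints force the two fair bits to be independent. Hence $\mathsf{CW}_p^p=(n-1)/2$, although $\mathsf W_p=0$. Our main result removes this gap for every compatible pair.

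**Theorem 1.** *Let $P$ and $Q$ be compatible PCs of size at most $S$ over $n\ge2$ variables. Let $c$ be separable with $0\le c_i\le1$, and let $\varepsilon\in(0,1)$. There is a structured global coupling circuit $C$ of size at most*

$$\exp\big(O(\varepsilon^{-2}\log^4n\,\log^2S)\big)\tag{2}$$

*such that*

$$\mathsf{OT}(P,Q)\le\mathbb E_C[c]\le\mathsf{OT}(P,Q)+\varepsilon n .$$

*For rational inputs, a deterministic algorithm computes $C$ and its cost in time (2) times a polynomial in the input length.*

The proof alternates between two steps. The first replaces a transport problem by one described by polylogarithmically many latent variables. By concentration of measure, this is accurate whenever both measures have bounded density with respect to the models. The second step splits the problem into transport problems on two parts of the variables. The difficulty is that splitting an arbitrary optimal coupling can destroy the density bound needed for the first step. We begin by showing that some optimal coupling preserves it.

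### 3.1 Optimal Couplings with Bounded Mixed Marginals

Write $x=(x_L,x_R)$ and $y=(y_L,y_R)$, and let $c=c_L(x_L,y_L)+c_R(x_R,y_R)$. Mass can travel from $x$ to $y$ by two routes. It can move its right part first and pass through $(x_L,y_R)$, or move its left part first and pass through $(y_L,x_R)$. Either route alone may concentrate mass on a few intermediate points. Using both avoids this at no cost.

**Theorem 2.** *Let $\mu_L,\mu_R,\nu_L,\nu_R$ be strictly positive measures on finite sets $\mathcal X_L,\mathcal X_R,\mathcal Y_L,\mathcal Y_R$. Let $\alpha\le\mu_L\otimes\mu_R$ and $\beta\le\nu_L\otimes\nu_R$ have equal mass. For any real costs $c_L,c_R$, some optimal coupling of $\alpha$ and $\beta$ is a sum of measures $\gamma^1+\gamma^2$ whose mixed marginals satisfy*

$$\gamma^1_{X_LY_R}\le\mu_L\otimes\nu_R,\qquad \gamma^2_{Y_LX_R}\le\nu_L\otimes\mu_R .$$

The proof works in the dual. It repairs a potential along the right coordinate by an order-preserving projection, which keeps the constraints along the left coordinate intact (Appendix A.1).

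### 3.2 Skeletons of a Circuit

Let $T$ be the common vtree, with $N=2n-1$ vertices. Sampling from $P$ visits exactly one product node for each internal vertex $v$ of $T$. Call that node $X_v$. Together with the observed values at the leaves, these variables form a Markov tree on $T$ with at most $S$ states per vertex. Its transition probabilities are obtained by summing path weights through sum nodes.

We extend $Q$ in the same way and put $c_v=0$ at internal vertices. This leaves the optimal cost unchanged, since any coupling of the observed variables can be extended by sampling each model's latent variables conditionally. In the rest of this section, $P$ and $Q$ denote the extended models.

A *piece* is a connected vertex set $U\subseteq T$. Its boundary $\partial U$ consists of the vertices of $U$ with a neighbor outside $U$. Deleting an edge inside $U$ splits it into two child pieces $L$ and $R$.

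**Proposition 1.** *Given an integer $m\ge2$, one can recursively split $T$ into singletons in polynomial time, with depth $D=O(\log n)$, and assign each piece a skeleton $\sigma(U)\subseteq U$ such that:*

1. *$|\partial U|\le4$, $\ \partial U\subseteq\sigma(U)$, and $|\sigma(U)|\le48m$;*
2. *every component of $U\setminus\sigma(U)$ has at most $|U|/m$ vertices;*
3. *$\sigma(U)\subseteq\sigma(L)\cup\sigma(R)$ for the children $L,R$ of $U$.*

A singleton is its own boundary, and hence its own skeleton.

Let $\mathcal X_A$ and $\mathcal Y_A$ be the supports of the marginals of $P$ and $Q$ on a vertex set $A$. A *table* for $P$ on $U$ is a measure $a$ on $\mathcal X_{\sigma(U)}$. It represents the measure

$$\widehat a(x_U)=a(x_{\sigma(U)})\,P(x_U\mid x_{\sigma(U)}).$$

Write $s_L=x_{\sigma(L)}$ and $s_R=x_{\sigma(R)}$, and let the matrix $a^+(s_L,s_R)$ be the corresponding marginal of $\widehat a$. The map $a\mapsto a^+$ is linear, and its coefficients are computable by inference on $T$. Proposition 1 and the Markov property give

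$$\widehat a(x_L,x_R)=a^+(s_L,s_R)\,P(x_L\mid s_L)\,P(x_R\mid s_R).\tag{3}$$

For $Q$ we define $b$, $\widehat b$ and $b^+(t_L,t_R)$ likewise, with $t_L=y_{\sigma(L)}$ and $t_R=y_{\sigma(R)}$.

### 3.3 Computation of Near-Optimal Coupling Circuits

**A Recursive Linear Program.** A *subproblem* $(U,a,b)$ consists of a piece and two tables. Its value $V_U(a,b)$ is infinite if $|a|\ne|b|$. For a singleton, $V_U(a,b)=\mathsf{OT}(a,b)$. For any other piece,

$$\begin{aligned}V_U(a,b)=\min\ &\sum_{s_L}V_R\big(a^1(s_L,\cdot),h^1(s_L,\cdot)\big)+\sum_{t_R}V_L\big(h^1(\cdot,t_R),b^1(\cdot,t_R)\big)\\ {}+{}&\sum_{s_R}V_L\big(a^2(\cdot,s_R),h^2(\cdot,s_R)\big)+\sum_{t_L}V_R\big(h^2(t_L,\cdot),b^2(t_L,\cdot)\big).\end{aligned}\tag{4}$$

The minimum is over nonnegative matrices with $a^1+a^2=a^+$ and $b^1+b^2=b^+$. The two lines correspond to the two routes, and $h^1(s_L,t_R)$ and $h^2(t_L,s_R)$ describe their intermediate points.

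At the root, take $a$ and $b$ to be the skeleton marginals of $P$ and $Q$. Unfold (4), introducing fresh matrices for each subproblem and a transport matrix for each singleton subproblem. The result is a single linear program, $\mathsf{LP}_m$, whose objective is the total cost of the singleton transport matrices. Let $K=S^{\min(N,48m)}$, which bounds the number of entries in a table. Each subproblem has at most $4K$ children, so $\mathsf{LP}_m$ has size $K^{O(D)}$.

**Recovering the Transport Plan.** Although the program only mentions skeletons, its solutions give couplings of the full distributions.

**Proposition 2.** *Every feasible solution of $\mathsf{LP}_m$ yields, in $K^{O(D)}$ arithmetic operations, a structured global coupling circuit of size $K^{O(D)}$ whose cost equals the objective value.*

**Bounding the Error.** Theorem 2 lets us apply concentration at every level of the recursion.

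**Proposition 3.** *For every $\delta>0$, the optimum of $\mathsf{LP}_m$ is at most*

$$\mathsf{OT}(P,Q)+2N\big(D\delta+(3S^4)^De^{-2\delta^2m}\big).$$

*Proof of Theorem 1.* Set

$$\delta=\frac{\varepsilon}{8D},\qquad m=\Big\lceil\frac1{2\delta^2}\ln\frac{8(3S^4)^D}{\varepsilon}\Big\rceil .$$

The error in Proposition 3 is then at most $N\varepsilon/2\le\varepsilon n$. If $\varepsilon\ge1/N$, then $m=O(\varepsilon^{-2}\log^3n\log S)$. Otherwise $N<1/\varepsilon$. In both cases $K^{O(D)}$ is bounded by (2). Solve $\mathsf{LP}_m$ exactly with a polynomial-time linear programming algorithm and apply Proposition 2. ∎

The result extends to continuous input distributions, including Gaussians (Appendix A.5).

**Corollary 1.** *Fix $p\ge1$. Let $P,Q$ be compatible PCs with at most $S$ nodes and edges and real-valued variables satisfying $\mathbb E|X_i|^{2p}\le1$ and $\mathbb E|Y_i|^{2p}\le1$. They have a global coupling circuit of cost at most $\mathsf W_p^p(P,Q)+\varepsilon n$ and size*

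$$\exp\big(O_p(\varepsilon^{-2p-2}\log^4n\,\log^2(S/\varepsilon))\big).$$

*Its inputs are the original input distributions conditioned on intervals.*

### 3.4 Relation to Other Transport Algorithms

Mixture couplings [Delon and Desolneux, 2020], transition couplings of Markov chains [O'Connor et al., 2022] and $\mathsf{CW}_p$ all optimize over restricted classes of plans. Beigi et al. [2025] transport a product distribution in time polynomial in the dimension, approaching the cost of the best *online* plan. Theorem 1 competes with all plans. Khoo and Tang [2025] also target the unrestricted optimum, through convex relaxations. They prove error bounds for sparse Gaussian models and for local perturbations of product measures, whereas Theorem 1 allows dependence of any strength and range along the tree.

Several ingredients come from earlier work. The latent-tree view of structured PCs and their rebalancing appear in Zhang et al. [2025]. Routing a separable cost through a mixed marginal is used by Auricchio et al. [2018] and Auricchio [2021]. Theorem 2 adds the density bound obtained by combining the two routes. Its proof adapts the coordinate-by-coordinate repair used in monotonicity and Lipschitz testing [Goldreich et al., 2000; Berman et al., 2014], together with the monotone selection argument of Topkis [1978]. For counting measures, it resembles the disjoint-paths theorem of Lehman and Ron [2001].

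## 4 Lower Bounds for Coupling Circuits

We now show that the form of Theorem 1 is forced. Both bounds below are unconditional and apply to all global coupling circuits, structured or not. Set $\eta=1/20000$.

**Theorem 3.** *For all large $n$, there are compatible PCs of size $n^{O(1)}$ over $n$ integer-valued variables with the following property. Under the Hamming cost, or under $\|x-y\|_p^p$ for any $p\ge1$, the optimal cost lies in $[1/2,1]$, and every global coupling circuit with cost at most $\mathsf{OT}(P,Q)+\eta$ has size $2^{\Omega(n)}$.*

A relative error of $\eta$ therefore requires exponential size. Taking $\varepsilon=\eta/n$ also shows that the exponent in (2) must grow polynomially in $1/\varepsilon$. The proof shows that deciding when to move optimally amounts to a set-disjointness problem.

**Theorem 4.** *There is an absolute constant $\varepsilon_0>0$ such that, for infinitely many $n$, some compatible PCs of size $n^{O(1)}$ over $n$ finite-valued variables in $[0,1]$ have the following property. For any $p\ge1$, every global coupling circuit with cost at most $\mathsf W_p^p(P,Q)+\varepsilon_0n$ has size*

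$$n^{\Omega(\log n/(\log\log n)^2)} .$$

The construction places small copies of the instance from Theorem 3 at all levels of a tree. As in a tree code [Schulman, 1996], a disagreement propagates to most leaves below it. A constant error per coordinate then forces some copy to be transported almost optimally.

## 5 Conclusion

Coupling circuits can approximate unrestricted optimal transport between any two compatible PCs. At any sufficiently small fixed error per coordinate, the worst-case size needed for polynomial-size inputs is $\exp((\log n)^{\Theta(1)})$ and is not polynomial. Such circuits can be found by linear programming.

The algorithm as stated is too large for practical use. The power of $\log n$ in the exponent lies between $2-o(1)$ and $6$, and we do not determine it. Our lower bounds concern the representation of the plan, so it remains open whether the numerical value alone has a polynomial-time additive approximation scheme.

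## A Proofs

### A.1 Proof of the Mixed-Marginal Bound (Theorem 2)

Let $\mathcal Z_R=\mathcal X_R\sqcup\mathcal Y_R$ be the disjoint union, weighted by $\mu_R$ on the first part and $\nu_R$ on the second. Define $\mathcal Z_L$ likewise. We write $\|\cdot\|$ for the weighted $L^1$ norm on $\mathcal Z_R$, and also for the one on $\mathcal Z_L\times\mathcal Z_R$ with product weights.

**An order-preserving projection.** Let

$$\mathcal F=\{\phi:\mathcal Z_R\to\mathbb R\ :\ \phi(x_R)-\phi(y_R)\le c_R(x_R,y_R)\text{ for all }x_R,y_R\}.$$

This set is nonempty and closed. It is stable under pointwise maximum, pointwise minimum and addition of constants. For any function $\psi$ on $\mathcal Z_R$, the points of $\mathcal F$ nearest to $\psi$ form a nonempty compact set.

Suppose $\psi\le\psi'$, and let $\phi,\phi'$ be nearest points to $\psi,\psi'$ respectively. Since sorted matching is optimal on the line, we have pointwise

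$$|\phi\wedge\phi'-\psi|+|\phi\vee\phi'-\psi'|\le|\phi-\psi|+|\phi'-\psi'|.$$

Integrating shows that $\phi\vee\phi'$ is also nearest to $\psi'$. The case $\psi=\psi'$, together with compactness, shows that every $\psi$ has a largest nearest point $\Pi\psi$. The general case shows that $\Pi$ preserves order. It also commutes with adding constants. Thus, for every real $t$,

$$\psi\le\psi'+t\quad\Longrightarrow\quad\Pi\psi\le\Pi\psi'+t.\tag{5}$$

**The dual program.** Consider minimizing $\langle c,\gamma^1+\gamma^2\rangle$ over $\gamma^1,\gamma^2\ge0$, subject to the marginal constraints and the two bounds in the theorem. The dual maximizes

$$\langle f,\alpha\rangle-\langle g,\beta\rangle-\Delta,\qquad \Delta=\langle u_1,\mu_L\otimes\nu_R\rangle+\langle u_2,\nu_L\otimes\mu_R\rangle,$$

over $f,g$ and $u_1,u_2\ge0$ satisfying

$$f(x)-g(y)\le c(x,y)+\min\{u_1(x_L,y_R),\,u_2(y_L,x_R)\}.\tag{6}$$

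The dual is feasible. It therefore suffices to bound its objective by $\mathsf{OT}(\alpha,\beta)$. Strong duality will then give a feasible primal solution of at most that cost.

**Repairing a dual solution.** Given a solution of (6), define $F$ on $\mathcal Z_L\times\mathcal Z_R$ by

$$\begin{aligned}F(x_L,x_R)&=f(x_L,x_R),& F(x_L,y_R)&=\min_{y_L}\,[\,g(y_L,y_R)+c_L(x_L,y_L)\,],\\ F(y_L,y_R)&=g(y_L,y_R),& F(y_L,x_R)&=\max_{x_L}\,[\,f(x_L,x_R)-c_L(x_L,y_L)\,].\end{aligned}$$

By construction, its rows satisfy

$$F(x_L,\cdot)\le F(y_L,\cdot)+c_L(x_L,y_L).\tag{7}$$

Obtain $F'$ from $F$ by adding $u_1$ on $\mathcal X_L\times\mathcal Y_R$ and subtracting $u_2$ on $\mathcal Y_L\times\mathcal X_R$. By (6), every row of $F'$ lies in $\mathcal F$. Moreover, $\|F'-F\|=\Delta$.

Define $G(z,\cdot)=\Pi(F(z,\cdot))$ for each $z\in\mathcal Z_L$. Each row of $G$ is a nearest point, so $\|G-F\|\le\Delta$. By (5), $G$ also satisfies (7). Since its rows lie in $\mathcal F$,

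$$G(x_L,x_R)\le G(x_L,y_R)+c_R(x_R,y_R)\le G(y_L,y_R)+c(x,y).$$

The restrictions of $G$ to $\mathcal X_L\times\mathcal X_R$ and $\mathcal Y_L\times\mathcal Y_R$ are thus feasible in (1). Because $\alpha$ and $\beta$ are dominated by the product weights,

$$\langle f,\alpha\rangle-\langle g,\beta\rangle\le\langle G,\alpha\rangle-\langle G,\beta\rangle+\|G-F\|\le\mathsf{OT}(\alpha,\beta)+\Delta .$$

This is the required bound. ∎

### A.2 Construction of the Skeletons (Proposition 1)

The tree $T$ has maximum degree three. We maintain that at most four edges leave each piece, and split a piece $U$ with $|U|\ge2$ as follows.

**Case 1: at most three edges leave $U$.** Choose a centroid of $U$, that is, a vertex whose deletion leaves components of size at most $|U|/2$. The largest component has size at least $\max\{1,(|U|-1)/3\}\ge|U|/4$. Cut the edge joining it to the centroid. Both children have size at most $3|U|/4$, and at most four edges leave each.

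**Case 2: four edges leave $U$.** The smallest subtree containing these edges has four leaves, and hence exactly two vertices of degree three. Both lie in $U$. Cut an edge on the path between them. Exactly three edges leave each child.

Case 2 never occurs twice in succession. Every grandchild of $U$ therefore has size at most $3|U|/4$, and $D=O(\log n)$.

Call a descendant $B$ of $U$, possibly $U$ itself, *small* if $|B|\le\max\{1,|U|/m\}$. The maximal small descendants partition $U$, and we call them its *blocks*. Let $\sigma(U)$ be the union of their boundaries.

This set contains $\partial U$, all singleton blocks, and both ends of every edge between blocks. Item 2 follows. The blocks of $L$ and $R$ together refine the blocks of $U$, and a boundary vertex of a block remains one under refinement. Item 3 follows.

It remains to count blocks. A vertex belongs to at most two descendants with size in $\big((3/4)^{j+1}|U|,\,(3/4)^j|U|\big]$, so there are at most $2(4/3)^{j+1}$ such descendants. Those that are not small have $(4/3)^j<m$. Summing over $j$, there are at most $32m/3$ of them. The number of blocks is one larger, hence at most $12m$. Each block has at most four boundary vertices, which proves item 1. ∎

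### A.3 Proof of the Marginal-Matching Property (Proposition 2)

Fix a feasible solution. For each subproblem $(U,a,b)$, we inductively construct a coupling $\Gamma$ of $\widehat a$ and $\widehat b$ whose cost is the total cost of the singleton subproblems below it. At a singleton, use its transport matrix.

At any other piece, denote the couplings for the four families in (4), in order, by $\Gamma_R^{1,s_L}$, $\Gamma_L^{1,t_R}$, $\Gamma_L^{2,s_R}$ and $\Gamma_R^{2,t_L}$. Reading $s_L,s_R,t_L,t_R$ off $(x,y)$, set $\Gamma=\Gamma^1+\Gamma^2$, where

$$\Gamma^1(x,y)=\frac{\Gamma_L^{1,t_R}(x_L,y_L)\,\Gamma_R^{1,s_L}(x_R,y_R)}{h^1(s_L,t_R)},\qquad \Gamma^2(x,y)=\frac{\Gamma_L^{2,s_R}(x_L,y_L)\,\Gamma_R^{2,t_L}(x_R,y_R)}{h^2(t_L,s_R)}.\tag{8}$$

If a denominator vanishes, the inductive marginal constraints force both factors above it to vanish, and we set the term to zero.

The first marginal of $\Gamma_L^{1,t_R}$ is $h^1(s_L,t_R)P(x_L\mid s_L)$. The second marginal of $\Gamma_R^{1,s_L}$ is $h^1(s_L,t_R)Q(y_R\mid t_R)$. Consequently,

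$$\sum_{y_L}\Gamma^1=P(x_L\mid s_L)\,\Gamma_R^{1,s_L}(x_R,y_R),\qquad \sum_{x_R}\Gamma^1=Q(y_R\mid t_R)\,\Gamma_L^{1,t_R}(x_L,y_L).\tag{9}$$

Summing the first identity over $y_R$ and the second over $x_L$ shows that the marginals of $\Gamma^1$ are

$$a^1(s_L,s_R)P(x_L\mid s_L)P(x_R\mid s_R)\quad\text{and}\quad b^1(t_L,t_R)Q(y_L\mid t_L)Q(y_R\mid t_R).$$

The same holds for $\Gamma^2$ with $a^2,b^2$. By (3), $\Gamma$ couples $\widehat a$ and $\widehat b$.

Equation (9) also shows that the $(X_R,Y_R)$-marginal of $\Gamma^1$ is $\sum_{s_L}\Gamma_R^{1,s_L}$, and that its $(X_L,Y_L)$-marginal is $\sum_{t_R}\Gamma_L^{1,t_R}$. The symmetric statements hold for $\Gamma^2$. Since the cost is separable, the cost of $\Gamma$ is the sum of the children's costs. This completes the induction. At the root, $\widehat a=P$ and $\widehat b=Q$.

To build the circuit, create a node for each subproblem and each pair $(s,t)$ of skeleton assignments, computing

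$$\Gamma(x,y)\,\mathbf 1[x_{\sigma(U)}=s,\ y_{\sigma(U)}=t].$$

At a singleton this is a weighted indicator. Otherwise, by (8) and item 3 of Proposition 1, it is a sum over the quadruples $(s_L,s_R,t_L,t_R)$ consistent with $(s,t)$. Each quadruple contributes two nonnegatively weighted products of a node on $L$ and a node on $R$. This takes $O(K^4)$ edges per subproblem. The output is the sum of the nodes of the root subproblem.

The circuit is smooth and structured by the decomposition of Proposition 1. Sum out the latent variables by replacing their indicators with $1$ and absorbing constants into the weights. Finally, delete nodes of mass zero and normalize each remaining node, adjusting the weights above it. The output distribution is unchanged by this normalization. ∎

### A.4 Proof of the Error Bound (Proposition 3)

Put $w=S^4$ and $\tau=e^{-2\delta^2m}$. Transport on a piece $U$ uses the cost $\sum_{v\in U}c_v$. Define reference measures on $\mathcal X_U$ and $\mathcal Y_U$ by

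$$\mu_U(x_U)=P(x_U\mid x_{\partial U}),\qquad \nu_U(y_U)=Q(y_U\mid y_{\partial U}).$$

They are strictly positive. Each boundary assignment contributes mass one, so their masses are at most $w$. At the root they equal $P$ and $Q$. Since $\partial U\subseteq\partial L\cup\partial R$, the Markov property gives

$$\mu_U(x_U)=P(x_{\partial L\cup\partial R}\mid x_{\partial U})\,\mu_L(x_L)\mu_R(x_R)\le\mu_L(x_L)\mu_R(x_R),\tag{10}$$

and likewise for $\nu_U$. We write $\mu_U(s)$ for the mass of $\{x_{\sigma(U)}=s\}$, and similarly $\nu_U(t)$.

**Lemma 1.** *Let $\alpha\le\Lambda\mu_U$ and $\beta\le\Lambda\nu_U$ both have mass $M$, and let $a,b$ be their skeleton marginals. Then $\widehat a\le\Lambda\mu_U$, $\ \widehat b\le\Lambda\nu_U$, and*

$$\mathsf{OT}(\widehat a,\widehat b)\le\mathsf{OT}(\alpha,\beta)+2|U|(\delta M+\Lambda w\tau).$$

*Proof.* As $\partial U\subseteq\sigma(U)$, we have $\mu_U(x)=\mu_U(s)P(x\mid s)$ for $s=x_{\sigma(U)}$. Together with $a(s)\le\Lambda\mu_U(s)$, this gives the first domination. The second is identical.

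Take optimal potentials $f,g$ in (1) for $(\widehat a,\widehat b)$. Replace $f(x)$ by $\min_y[g(y)+c(x,y)]$, and then $g(y)$ by $\max_x[f(x)-c(x,y)]$. The pair remains optimal. Since each $c_v$ lies in $[0,1]$, both functions are now $1$-Lipschitz in Hamming distance.

We use McDiarmid's inequality [1989]. If a function of independent variables changes by at most $d_j$ when the $j$th variable changes, then each one-sided deviation of size $t$ from its mean has probability at most $\exp(-2t^2/\sum_jd_j^2)$.

Let $\bar f=\mathbb E_P[f\mid X_{\sigma(U)}]$. Given the skeleton, the components of $U\setminus\sigma(U)$ are independent, and their squared sizes sum to at most $|U|^2/m$. Hence the event $\bar f-f>\delta|U|$ has conditional probability at most $\tau$. Its $\alpha$-mass is therefore at most $\Lambda w\tau$. Since $\bar f-f\le|U|$ everywhere,

$$\langle f,\widehat a\rangle-\langle f,\alpha\rangle=\langle\bar f-f,\alpha\rangle\le|U|(\delta M+\Lambda w\tau).$$

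The same bound holds for $\langle g,\beta\rangle-\langle g,\widehat b\rangle$. Add the two bounds and apply (1) to $(\alpha,\beta)$. ∎

We now prove the following by induction on $d$. If $U$ has height at most $d$ in the decomposition, then for every $\Lambda>0$ and all $\alpha,\beta$ as in Lemma 1,

$$V_U(a,b)\le\mathsf{OT}(\alpha,\beta)+2|U|\big(d\delta M+(3w)^d\Lambda\tau\big).\tag{11}$$

For a singleton, $V_U(a,b)=\mathsf{OT}(\alpha,\beta)$.

For any other piece, Lemma 1 and (10) give $\widehat a\le(\Lambda\mu_L)\otimes\mu_R$ and $\widehat b\le(\Lambda\nu_L)\otimes\nu_R$. Let $\gamma^1+\gamma^2$ be the optimal coupling of $\widehat a$ and $\widehat b$ supplied by Theorem 2. In (4), take $a^j$, $b^j$ and $h^j$ to be the corresponding skeleton marginals of $\gamma^j$. Then $a^1+a^2=a^+$ and $b^1+b^2=b^+$.

Consider the subproblem indexed by $s_L$. Restrict $\gamma^1$ to $\{x_{\sigma(L)}=s_L\}$ and project onto $(X_R,Y_R)$. The result couples two measures whose skeleton marginals are $a^1(s_L,\cdot)$ and $h^1(s_L,\cdot)$. The first measure is at most $\Lambda\mu_L(s_L)\,\mu_R$, by the bound on $\widehat a$. The second is at most $\Lambda\mu_L(s_L)\,\nu_R$, by the mixed-marginal bound. So the induction hypothesis applies with density bound $\Lambda\mu_L(s_L)$. The same reasoning covers all four families:

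| Measure restricted | Event | Child piece | Density bound |
|---|---|---|---|
| $\gamma^1$ | $x_{\sigma(L)}=s_L$ | $R$ | $\Lambda\mu_L(s_L)$ |
| $\gamma^1$ | $y_{\sigma(R)}=t_R$ | $L$ | $\Lambda\nu_R(t_R)$ |
| $\gamma^2$ | $x_{\sigma(R)}=s_R$ | $L$ | $\Lambda\mu_R(s_R)$ |
| $\gamma^2$ | $y_{\sigma(L)}=t_L$ | $R$ | $\Lambda\nu_L(t_L)$ |

For each child piece, the masses of its subproblems sum to $M$, and their density bounds sum to at most $2w\Lambda$. The costs of all the projected couplings sum to $\mathsf{OT}(\widehat a,\widehat b)$, and each is at least the optimal cost between its own marginals. Summing the induction hypothesis gives

$$V_U(a,b)\le\mathsf{OT}(\widehat a,\widehat b)+2|U|\big((d-1)\delta M+2w(3w)^{d-1}\Lambda\tau\big).$$

Lemma 1 and the inequality $w+2w(3w)^{d-1}\le(3w)^d$ now yield (11). Proposition 3 is the case $U=T$, $\alpha=P$, $\beta=Q$ and $\Lambda=M=1$. ∎

### A.5 Continuous Input Distributions (Corollary 1)

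Let $B=\lceil3p2^{p+1}/\varepsilon\rceil$. Define $\tilde x$ by clipping $x$ to $[-B,B]$ and rounding toward zero to a multiple of $1/B$. The moment assumption gives $\|X_i-\tilde X_i\|_{L^p}\le2/B$, and likewise for $Y_i$.

Under any coupling, the $L^p$ norms of $X_i-Y_i$ and $\tilde X_i-\tilde Y_i$ are at most $2$ and differ by at most $4/B$. Their $p$th powers therefore differ by at most $p2^{p+1}/B\le\varepsilon/3$.

Replace each variable by the finite-valued pair consisting of the input node that generated it and its rounded value. Apply Theorem 1 with costs $|\tilde x_i-\tilde y_i|^p/(2B)^p$ and accuracy $\varepsilon/(3(2B)^p)$. In the resulting circuit, replace the indicator of each pair by that input node's distribution conditioned on the rounding interval. The marginals are then exactly $P$ and $Q$. Rounding, optimizing and undoing the rounding each add at most $\varepsilon n/3$ to the cost. The size bound follows from (2). ∎

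### A.6 Lower Bound for Relative Error (Theorem 3)

Let $r$ be large and $q=r^2$. Let $\pi_0$ be uniform on $[q]^r$. Let $\pi_1$ choose a uniform pair of positions, give them a common uniform symbol, and fill the other positions independently and uniformly.

If $\kappa(z)$ counts the pairs of equal entries of $z$, then $\pi_1=\kappa\pi_0/\mathbb E_{\pi_0}\kappa$, and $\mathbb E_{\pi_0}\kappa\le1/2$. Let $\mathcal G=\{\kappa=0\}$ and $\theta=\pi_0(\mathcal G)\ge1/2$. Then $\pi_1=0$ on $\mathcal G$, and $\pi_1\ge\pi_0$ elsewhere. Append a *switch bit* and define

$$P^*=\tfrac12\,\pi_0\otimes\delta_0+\tfrac12\,\pi_1\otimes\delta_1,\qquad Q^*=\tfrac12\,\pi_1\otimes\delta_0+\tfrac12\,\pi_0\otimes\delta_1,$$

where $\delta_0,\delta_1$ are point masses. Both are mixtures of at most $r^2q$ product distributions, so they have compatible PCs of polynomial size.

For either value of the bit, $\min(P^*,Q^*)$ equals $\frac12\pi_0(z)\mathbf 1[z\notin\mathcal G]$. Its mass is $1-\theta$, so every coupling disagrees with probability at least $\theta$. The two $z$-marginals are equal. Hence there is a coupling $\gamma^*$ that keeps $z$ and flips the bit with probability exactly $\theta$. For each cost in Theorem 3, the optimum is therefore $\theta$. The theorem follows from the next lemma with $n=r+1$.

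**Lemma 2.** *Suppose the variables of a PC include vectors $Z\sim P^*$ and $Z'\sim Q^*$, and no input node involves two coordinates of $Z$. If $\Pr[Z\ne Z']\le\theta+\eta$, then the PC has size $2^{\Omega(r)}$.*

*Proof.* **Step 1: the mass that moves.** Let $\rho(z)=2\Pr[Z=(z,0),\,Z'\ne Z]$. Then $\rho\le\pi_0$, with equality on $\mathcal G$, so $|\rho|\ge1/2$. The diagonal of the coupling is bounded by $\min(P^*,Q^*)$ and falls short of it by total mass at most $\eta$. Thus $\rho(\mathcal G^c)\le2\eta$.

**Step 2: balanced products.** We use the standard decomposition of Martens and Medabalimi [2014]. Binarize the products, and let $J$ be the resulting number of nodes. During sampling, follow a path from the root. At a sum, enter the sampled child. At a product, enter the child containing more of the symbols $Z_1,\dots,Z_r$, breaking ties in a fixed way. Stop at the first node containing at most $2r/3$ of them. That node contains at least $r/3$.

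Given the stopping node, its variables are independent of all others. The circuit is therefore a mixture of at most $J$ distributions. Each is a product across a partition with between $r/3$ and $2r/3$ of the symbols on each side.

Fix one of these products. The event that $Z$ has bit $0$ and $Z\ne Z'$ is the union of three events, according to whether some disagreeing pair of coordinates lies on the first side, lies on the second side, or is split between them. The first two are product events.

For the third, let $\xi_1$ and $\xi_2$ list the values of the split pairs held by the two sides. For a uniformly random Boolean function $\phi$, the product event

$$\{Z\text{ has bit }0,\ \phi(\xi_1)=0,\ \phi(\xi_2)=1\}$$

lies inside the third event and has, on average, a quarter of its probability. Hence some product event inside the union has at least a sixth of the union's probability.

Restrict each weighted mixture term to such an event, double it, and marginalize to $Z_1,\dots,Z_r$. We obtain balanced product measures $\rho_j$ with $\sum_j\rho_j\le\rho$ and $\sum_j|\rho_j|\ge1/12$. Those with $\rho_j(\mathcal G^c)>48\eta|\rho_j|$ have total mass at most $1/24$. One of the others therefore has mass at least $1/(24J)$.

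Normalize it to a product $A\otimes B$ of distributions on $[q]^{r_1}$ and $[q]^{r_2}$, where $r_1,r_2\ge r/3$. Both have density at most $H=24J$ with respect to the uniform distribution. Independent samples from $A$ and $B$ share a symbol with probability at most $48\eta\le1/400$.

**Step 3: disjointness.** We adapt the argument of Babai et al. [1986] to tuples. Suppose for contradiction that $H<\frac12e^{r/9600}$. Draw $\ell=\lfloor r/25\rfloor$ independent tuples from $A$. Call an entry *fresh* if its symbol has not appeared earlier, in the same tuple or a previous one.

At most $q/25$ symbols appear in total. Given the previous tuples, a uniform tuple has fewer than $r_1/2$ fresh entries with probability at most $2^{r_1}25^{-r_1/2}\le(2/5)^{r/3}$. Under $A$, this probability is at most $H$ times larger. So with probability $1-o(1)$, the fresh symbols of the $\ell$ tuples form disjoint sets $F_1,\dots,F_\ell$ of size at least $r/6$ each.

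By Markov's inequality, we can fix such sets for which a sample from $B$ meets at most $\ell/200$ of them in expectation. It then meets at most $\ell/100$ of them with probability at least $1/2$.

Now reveal a uniform tuple of length $r_2$ entry by entry. As long as at most $\ell/2$ sets have been met, the next entry meets a new one with probability at least $(\ell/2)(r/6)/q\ge1/400$. By the Chernoff bound, the probability of meeting at most $\ell/100$ sets is at most

$$\Pr\big[\mathrm{Bin}(r_2,1/400)\le r/2400\big]\le e^{-r/9600}.$$

Thus $1/2\le He^{-r/9600}$, a contradiction. Hence $J\ge e^{r/9600}/48$. ∎

### A.7 Lower Bound for Additive Error (Theorem 4)

**Construction.** Let $\lambda=\eta/8$. For a large integer $d$, set $k=d/\lambda$ and $r=kd$, and use $P^*,Q^*$ from Appendix A.6. Divide their symbols into $k$ groups of $d$, and add the switch bit to the first group. Take a field $\mathbb F$ of characteristic two with $2q^d\le|\mathbb F|<4q^d$, and encode the values of each group injectively in $\mathbb F$. Fix a set $\mathcal A\subseteq\mathbb F$ of size $k$.

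Consider a complete tree of depth $d$ in which the children of each internal vertex are indexed by $(j,a)\in[k]\times\mathcal A$. Each internal vertex holds an independent sample from $P^*$. Each vertex also has a *state* in $\mathbb F$. The root has state $0$. If a vertex has state $\omega$ and its $j$th group has value $z_j$, then its child $(j,a)$ has state $\omega+az_j$.

Each leaf holds $|\mathbb F|$ bits, namely the values of all $\mathbb F_2$-linear functionals at its state. Distinct states give strings that differ in exactly half their positions.

The variables of $P$ are the internal samples, with symbols rescaled to $[0,1]$, and the $n_0=k^{2d}|\mathbb F|$ leaf bits. Define $Q$ in the same way from $Q^*$. There are at most $k^{2d}(r+1)=o(n_0)$ internal variables. Hence

$$n=(1+o(1))\,n_0,\qquad\log n=\Theta(d\log d),\qquad r=\Theta\big((\log n/\log\log n)^2\big).$$

**Circuit size.** Use one node for each vertex and state, representing the conditional law of the variables in that vertex's subtree. At a leaf, this node is a product of indicators.

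At an internal vertex, it is a sum over the at most $r^2q$ product components of $P^*$. Each component is a product over the groups $j$. The factor for $j$ is a sum over the values of that group. Each summand multiplies the indicators of that value by the nodes for the children $(j,a)$, $a\in\mathcal A$, in their implied states.

The total size is $k^{2d}|\mathbb F|^{O(1)}=n^{O(1)}$. The circuit for $Q$ has the same scope hierarchy, so the two are compatible.

**Cost of a coupling.** Fix any coupling, and independently choose a uniform root-to-leaf path $(j_1,a_1),\dots,(j_d,a_d)$. Let $E_i$ be the event that the two samples at the $i$th vertex of the path differ in group $j_i$. Let $u=\Pr[\bigcup_iE_i]$, and let $\zeta\le u$ be the probability that the two leaf states differ. For every $p$, the expected cost on the leaf bits is $\zeta n_0/2$.

Using independent copies of $\gamma^*$ gives $\Pr[E_i]=\theta/k$, and so $\zeta\le\lambda\theta$. Therefore

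$$\mathsf W_p^p(P,Q)\le\lambda\theta n_0/2+o(n_0).\tag{12}$$

Now suppose that a coupling disagrees with probability greater than $\theta+\eta$ at every internal vertex. With probability at least $\theta+\eta-u$, the samples at the $i$th vertex differ and none of $E_1,\dots,E_{i-1}$ occurs. Given this, the independent index $j_i$ selects a differing group with probability at least $1/k$. Summing over the first event to occur gives

$$u\ge\lambda(\theta+\eta-u).$$

If the two current states differ, or the two selected groups differ, then at most one choice of $a_i$ makes the next states equal. So once some $E_i$ occurs, the leaf states differ with conditional probability at least $(1-1/k)^d\ge1-\lambda$. Consequently,

$$\zeta\ge\frac{1-\lambda}{1+\lambda}\,\lambda(\theta+\eta)\ge\lambda(\theta+\eta-4\lambda)=\lambda(\theta+\eta/2).$$

By (12), this coupling exceeds the optimum by at least $\lambda\eta n_0/4-o(n_0)$. For $\varepsilon_0=\lambda\eta/5$ and large $d$, that is more than $\varepsilon_0n$.

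A global coupling circuit within $\varepsilon_0n$ of optimal must therefore disagree with probability at most $\theta+\eta$ at some internal vertex. Applying Lemma 2 to the two samples at that vertex shows that its size is at least $2^{\Omega(r)}=n^{\Omega(\log n/(\log\log n)^2)}$. ∎
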